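# Optimal Estimation in the Multiplicative Intensity Model with a Fluctuating Markov Risk Set

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a counting process $N$ on $[0,1]$ with intensity $\alpha_tZ_t$, where the exposure $Z$ is observed and $\alpha$ is an unknown positive function. Aalen (1978) estimates $A(t)=\int_0^t\alpha_s\,ds$ by

$$\hat A(t)=\int_0^t Z_s^{-1}\,N(ds). \tag{1.1}$$

Millar (1988) established two optimality properties of $\hat A$. It is locally asymptotically minimax (LAM) over supremum norm neighborhoods of $A$, and it is efficient in the sense of the convolution theorem. See also Greenwood and Wefelmeyer (1990) and Andersen et al. (1993, Ch. VIII).

That theory describes large risk sets. Millar's hypothesis (2.10) requires the normalized time averages of $Z$ and of $1/Z$ to have reciprocal limits. This fails when many events come from one small system, whose exposure changes appreciably from one event to the next. The present paper asks what is optimal then.

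We take $Z_t=nz(X_{t-})$, where $X$ is a stationary finite Markov chain that moves at the events of $N$. Such chains, with all rates sharing an unknown time-varying factor, are used for example by Hubbard, Inoue and Fann (2008). Let $\bar z>\underline z$ be the arithmetic and harmonic means of $z(X)$. When $A(1)=1$, the normalized variance of $\hat A(1)$ is $1/\underline z$, while the information bound is $1/\bar z$.

The minimax risk passes from one value to the other in an unusual way. Let $R(K)$ be the LAM quadratic risk for $A(1)$, with the transition matrix known, when $\alpha$ is also required to lie within a factor $K$ of the centre of the neighborhood. Section 4 shows that $R(K)\to1/\bar z$ as $K\downarrow1$, and that

$$\frac1{\underline z}-\frac{C}{\log^*K}\ \le\ R(K)\ \le\ \frac1{\underline z}-\frac{c}{\log^*K},\qquad 2\le K<\infty. \tag{1.2}$$

Here $\log^*K$ is the number of times the logarithm must be applied to bring $K$ down to at most 1. The second inequality assumes that two states with different exposures share a predecessor and a successor. Under that assumption $\hat A$ is not minimax under any bound on $\alpha$. To bring it within $\varepsilon$ of minimax, $K$ must be a tower of exponentials with height of order $1/\varepsilon$.

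Section 2 proves the first inequality, for general subconvex losses. Section 3 obtains the second from a finite sample result: an unbiased estimate with smaller variance than $\hat A(1)$ for every $n$ and every $\alpha$. Section 5 gives a single estimate of $A(1)$, requiring neither the extra assumption nor knowledge of the transition matrix, which is convolution-efficient and is LAM for truncated quadratic loss. The Aalen estimate has only the second property.

Several ideas have precedents. Robins and Ritov (1997) showed that information bounds can be unattainable uniformly over rough parameters. Yu and Chow (1991) proved minimaxity of the empirical cdf in a problem invariant under changes of time scale. Moran, Snir and Manber (1985) used Ramsey's theorem to reduce to rules that see only order, and distributions like that of Proposition 2.1 appear in Gravin, Sun and Tang (2023). The repeated logarithms of section 3 are related to Cole and Vishkin (1986) and to the interior point problem of Bun et al. (2015). Rearranging pieces of a Markov path is familiar from Diaconis and Freedman (1980).

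## 2. LAM property.

Let $P$ be an irreducible stochastic matrix on a finite set, with diagonal entries allowed. Let $z$ be a positive, non-constant function on that set. The process $X^\circ(u)$ stays in state $x$ for an exponential time of rate $z(x)$. An *event* then occurs, and the next state is drawn from $P(x,\cdot)$. The process starts in its stationary law $\pi$. Put

$$\bar z=\pi(z),\qquad 1/\underline z=\pi(1/z),\qquad \kappa=1/\underline z-1/\bar z>0.$$

We observe $X_t=X^\circ(nA(t))$ and its events for $0\le t\le1$, where $\alpha$ is positive and integrable. Call $u=nA(t)$ *operational* time, and put $U=nA(1)$. A list of successive states is a *word*. Constants $c,C>0$ depend only on $(P,z)$ unless otherwise stated.

Let $M(u)$ be the sum of $1/z$ over the sojourns completed by operational time $u$, minus $u$. Then $M$ is a martingale, and

$$n(\hat A-A)(t)=M(nA(t)),\qquad EM(u)^2=u/\underline z. \tag{2.1}$$

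Two further facts will be needed. First, replace $z$ by $z+\epsilon$, keep $P$, and start in the new stationary law, which is proportional to $\pi z/(z+\epsilon)$. Differentiating the likelihood on $[0,u]$ gives

$$E\big[F\,\{M(u)+1/\underline z-1/z(X_0)\}\big]=\frac{d}{d\epsilon}E^\epsilon F\,\Big|_{\epsilon=0} \tag{2.2}$$

for functionals $F$ of the path on $[0,u]$ bounded by a polynomial in the number of events.

Second, $X^\circ$ mixes exponentially fast. Burkholder's inequality, applied to martingale projections, therefore gives

$$\Big\|\sum F_i\Big\|_p\le C\Big(\sum\|F_i\|_p^2\Big)^{1/2},\qquad p=2,4, \tag{2.3}$$

when $F_i$ is centred and determined by the path on $[i,i+1]$.

Fix a continuous positive $\alpha_0$ with $A_0(1)=1$, and define

$$D(n,\rho,K)=\{\alpha:\ \|A-A_0\|_\infty\le\rho n^{-1/2},\ \ 1/K\le\alpha/\alpha_0\le K\}.$$

Millar's neighborhoods correspond to $K=\infty$. Let $l\ge0$ be a bounded, uniformly continuous, subconvex loss on $L_\infty[0,1]$, and let $W$ be standard Brownian motion.

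**THEOREM 2.1. (LAM)** *For $2\le K\le\infty$,*

$$\lim_{\rho\to\infty}\liminf_n\ \inf_T\sup_{\alpha\in D(n,\rho,K)}E_\alpha\, l\{n^{1/2}(T-A)\}\ \ge\ E\,l(\sigma_KW\circ A_0),$$

*where $\sigma_K^2=(1/\underline z-C/\log^*K)^+$. For $K=\infty$ the bound is attained by $\hat A$.*

The proof uses a prior that hides the lengths of the sojourns. It rests on two propositions, proved in section 6.

**Proposition 2.1.** *Let $1\le k\le Q$ and $0<\varepsilon<1$. There are an integer $L$ with $\log^*L\le C\{k+\log^*(Q/\varepsilon)\}$, and random integers $1\le y_1<\dots<y_Q\le L$, with the following property. For index sets $I,I'$ of equal size at most $k$, the laws of $(y_i)_{i\in I}$ and $(y_i)_{i\in I'}$ differ by at most $\varepsilon$ in total variation.*

Fix a smooth density $\varphi$ supported on $[1/2,3/2]$, with mean 1 and finite Fisher information.

**Proposition 2.2.** *Let $\Theta$ have density $\varphi_h(u)=h^{-1}\varphi(u/h)$, $h\ge1$, independently of $X^\circ$. Let $w$ be the word visited during $[0,\Theta]$. Then $E\operatorname{Var}(\Theta\mid w)\ge h/\underline z-C$.*

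**Proof of Theorem 2.1.** The change of time $t\mapsto A_0(t)$ reduces us to $\alpha_0=1$. The assertion about $\hat A$ follows from (2.1) and the martingale central limit theorem.

*The prior.* Fix a large integer $h$. Apply Proposition 2.1 with $Q=h^4$, $\varepsilon=h^{-4}$ and $k=k_0=\lceil3h\max z\rceil$. Then $\log^*L\le Ch$.

Cut $[0,1]$ into blocks of length $h/n$, putting $\alpha=1$ on the remainder. Cut each block into $L$ equal slots. Independently in each block, draw $\Theta$ and $y$ independently, and set

$$\alpha_t=\frac\Theta h\Big[\varepsilon+(1-\varepsilon)\frac LQ\,I\{t\text{ is in one of the slots }y_1,\dots,y_Q\}\Big].$$

The block has operational length $\Theta$, and $\varepsilon/2\le\alpha\le2L$. Thus the constraint $1/K\le\alpha\le K$ holds when $\log^*K\ge Ch$.

*One block.* We claim that, up to total variation $O(h^{-2})$, the event times are conditionally independent of $\Theta$ given the word.

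Rescale both the calendar and the operational extent of the block to $[0,1]$. Cut the operational interval into $Q$ equal cells. Except with probability $O(h^{-2})$, there are $k\le k_0$ events and no cell contains two of them. Given $\Theta$ and the word, the operational event times have a density $\theta$ on the ordered simplex. Its logarithm is affine, with coefficients $O(h)$.

The map from calendar to operational time is $B(t)=(1-\varepsilon)B_y(t)+\varepsilon t$, where $B_y$ is the cdf of the uniform law on the chosen slots. The calendar times therefore have density

$$\theta\big((B(t_i))_i\big)\prod B'(t_i)\ \ge\ (1-\varepsilon)^ke^{-Chk\varepsilon}\,\theta\big((B_y(t_i))_i\big)\prod B_y'(t_i).$$

So replacing $B$ by $B_y$ costs $O(h^{-2})$.

After this replacement, an event in cell $i$ appears at the same relative position in slot $y_i$. Condition on the occupied cells. The relative positions then have density $\exp\{O(hk/Q)\}$ on the unit cube. Independently of them, the occupied slots have a law within $\varepsilon$ of one depending only on $k$. This proves the claim.

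Since $\Theta\le3h/2$, the claim and Proposition 2.2 give

$$\beta:=E\operatorname{Var}(\Theta\mid\text{data in the block})\ \ge\ h/\underline z-C.$$

*All blocks.* The prior and the likelihood both factor over blocks. The variables $\Theta$ are therefore independent under the posterior. Their posterior variances form a stationary ergodic sequence with mean $\beta$, whose law does not depend on $n$.

By the invariance principle for bounded independent summands, the posterior law of $n^{1/2}\{A-E(A\mid\text{data})\}$ converges in probability to that of $(\beta/h)^{1/2}W$. The translates of $l$ are uniformly equicontinuous. Anderson's lemma now shows that the Bayes risk has lower limit at least $E\,l((\beta/h)^{1/2}W)$.

By Kolmogorov's inequality, the prior mass outside $D(n,\rho,K)$ has upper limit at most $Ch/\rho^2$. Let $\rho\to\infty$. Then take $h$ to be a small multiple of $\log^*K$, or let $h\to\infty$ if $K=\infty$. Bounded values of $\log^*K$ are covered by enlarging $C$. ∎

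## 3. Unbiased improvement of the Aalen estimate.

In this section we assume the following.

**(3.1)** There are states $x,y,o,o'$ with $z(x)\ne z(y)$ such that $p_x=P(o,x)P(x,o')$ and $p_y=P(o,y)P(y,o')$ are both positive.

**THEOREM 3.1.** *Assume (3.1), with $P$ known. For each integer $J\ge1$ there is an estimate $T_J$ such that, for every $n$ and every $\alpha$,*

$$E_\alpha T_J=A(1),\qquad \operatorname{Var}_\alpha T_J<\operatorname{Var}_\alpha\hat A(1).$$

*If $1/K\le\alpha\le K$, $K\ge2$ and $J\ge C\log^*K$, then*

$$n^2\{\operatorname{Var}_\alpha\hat A(1)-\operatorname{Var}_\alpha T_J\}\ \ge\ c\,\lfloor c\,nA(1)/J\rfloor. \tag{3.2}$$

### (3.A). Unbiased estimates of zero.

Fix a large integer $q=q(P)$, specified in the proof of Proposition 3.3. Independently of the data, draw iid integers $\nu_1,\nu_2,\dots$ with $\Pr(\nu_1=k)=2^{-(k-q+1)}$ for $k\ge q$.

The events numbered $\nu_1,\nu_1+\nu_2,\dots$ are *anchors*. The path between two successive anchors is a *step*. Let $\mathcal G$ be generated by the operational times of all anchors and the states entered at them. Given $\mathcal G$, the steps are independent.

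Choose a possible word $\mathbf w$ beginning with $o'$ and ending with $o$. Say that a time $t$ has *pattern 1*, or *pattern 2*, if the word of its step contains

$$o\ y\ \mathbf w\ [x]\ \mathbf w\ y\ o',\qquad\text{respectively}\qquad o\ x\ \mathbf w\ [y]\ \mathbf w\ x\ o',$$

with $t$ in the bracketed sojourn. Let $I_1(t),I_2(t)$ be the two indicators, and put

$$\xi(t)=\frac{z(x)}{p_y}I_1(t)-\frac{z(y)}{p_x}I_2(t),\qquad \omega(t)=\frac{z(x)}{p_y}E[I_1(t)\mid\mathcal G].$$

Write $d=1/z(y)-1/z(x)$ and $e=z(x)/p_y+z(y)/p_x$.

**Proposition 3.1.** *Let $t$ be a $\mathcal G$-measurable time inside a step, and let $a$ be the sum of $1/z$ over the word of that step. For every $\alpha$,*

$$E[\xi(t)\mid\mathcal G]=0,\qquad E[a\,\xi(t)\mid\mathcal G]=d\,\omega(t),\qquad E[\xi(t)^2\mid\mathcal G]=e\,\omega(t).$$

### (3.B). Choice of the times.

The weight $\omega(t)$ can be negligible when $t$ is operationally close to an anchor. We must find times that avoid this without knowing $A$.

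Divide the anchors into consecutive groups of $4J+10$, and use only groups completed by time 1. List the calendar times of one group as

$$b_0<b_1<\dots<b_{2J+4}<b^*_{2J+4}<\dots<b_1^*<b_0^*.$$

We construct *marks* at levels $j=0,\dots,J$. Level $j$ uses a continuous increasing coordinate $\psi_j$ on $S_j=(b_{2j},b_{2j}^*)$, starting from $\psi_0(t)=t$.

1. If $S_j$ contains a mark of level at most $j-3$, stop.
2. Otherwise let $x_1<\dots<x_8$ be the values of $\psi_j$ at $b_{2j+1},\dots,b_{2j+4},b^*_{2j+4},\dots,b^*_{2j+1}$. Put $\Delta_i=x_{i+1}-x_i$.
3. The marks of level $j$ are the preimages in $S_j$, where they exist, of the thirteen numbers
$$\tfrac12(x_{i-1}+x_{i+2})\quad(2\le i\le6),\qquad 2x_i-x_{i-1},\quad 2x_{i+2}-x_{i+3}\quad(2\le i\le5). \tag{3.3}$$
4. Put $\psi_{j+1}=\log(\psi_j-x_1)$ if $\Delta_1<\Delta_7$, and $\psi_{j+1}=-\log(x_8-\psi_j)$ otherwise.

A step contains at most 39 marks, counted with multiplicity. Indeed, if $j$ is the highest level occurring in it, then its interior lies in $S_j$, and rule 1 excludes levels below $j-2$.

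The existence and position of a mark of level $j$ are determined by the anchors $b_i,b_i^*$ with $i\le2j$, together with the two anchors in its formula (3.3). We say that the mark *uses* these anchors. It is *free* if it lies in a closed step neither of whose endpoints it uses.

**Proposition 3.2.** *Put $r_0=(b_1^*-b_1)/\min(b_2-b_1,\ b_1^*-b_2^*)$. If $J\ge C\log^*r_0$, the group contains a free mark.*

**Proposition 3.3.** *Condition on the operational times and the states at the beginning and end of three consecutive steps. Fix any $t$ between these times. Then*

$$\Pr(t\text{ lies in the middle step})\le C\Pr(t\text{ has pattern 1}).$$

**Proof of Theorem 3.1.** Let $V=\sum\xi(t)$ and $\Omega=E\sum\omega(t)$, summing over all marks. For fixed $\alpha$ the marks are $\mathcal G$-measurable. Proposition 3.1 and the conditional independence of the steps give

$$EV=0,\qquad E[n\hat A(1)V]=d\,\Omega,\qquad EV^2\le39e\,\Omega.$$

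Hence $T_J=\hat A(1)-dV/(39en)$ is unbiased, and

$$n^2\{\operatorname{Var}\hat A(1)-\operatorname{Var}T_J\}\ge d^2\Omega/(39e).$$

With positive probability there is a completed group with a level 0 midpoint interior to a step. Thus $\Omega>0$.

To bound $\Omega$ below, fix a group, a level and a formula in (3.3). Take two consecutive anchors of the group that this mark does not use, and condition on all other anchors. The mark is then fixed, and Proposition 3.3 applies to the three steps surrounding the pair. Sum over such pairs. Each step is counted at most three times, so

$$\Pr(\text{the mark exists and is free})\le3C\Pr(\text{the mark exists and has pattern 1}).$$

Consequently $\Omega\ge c\,E(\text{number of free marks})$.

With probability at least $3/4$, a given group has operational length at most $CJ$, and the two steps in the denominator of $r_0$ have operational length at least $c$. By Markov's inequality, each of the first $\lfloor cU/J\rfloor$ groups is completed with probability at least $3/4$. When both events occur, $r_0\le CK^2J$. Proposition 3.2 then supplies a free mark, provided $J\ge C\log^*K$. This proves (3.2).

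Finally, averaging $T_J$ over the $\nu_i$ removes the randomization without increasing the variance. ∎

## 4. Aalen parameters with bounds.

Define

$$R(K)=\lim_{\rho\to\infty}\limsup_n\ \inf_T\sup_{\alpha\in D(n,\rho,K)}nE_\alpha\{T-A(1)\}^2.$$

**THEOREM 4.1.** *In the model of section 2, $R(K)\to1/\bar z$ as $K\downarrow1$, and $R(\infty)=1/\underline z$. If (3.1) holds, then*

$$\frac c{\log^*K}\ \le\ \frac1{\underline z}-R(K)\ \le\ \frac C{\log^*K},\qquad2\le K<\infty.$$

*The same statements hold with $\liminf$ in the definition of $R$.*

**Proof.** Again take $\alpha_0=1$. Apply Theorem 2.1 to $l(f)=\min\{f(1)^2,B\}$ and let $B\to\infty$. This gives the last inequality and, with (2.1), the value of $R(\infty)$. Theorem 3.1 with $J=\lceil C\log^*K\rceil$ gives the other inequality.

The submodel of constant $\alpha$ is locally asymptotically normal with information $\bar z$, so $R(K)\ge1/\bar z$ for every $K>1$. Conversely, take $T=N_1/(n\bar z)-\int_0^1(z(X_t)/\bar z-1)\,dt$. In operational time,

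$$n\{T-A(1)\}=\frac1{\bar z}\Big(N_1-\int_0^Uz\,du\Big)+\int_0^U\Big(\frac z{\bar z}-1\Big)\Big(1-\frac1\alpha\Big)du.$$

The first term has variance $U/\bar z$. By (2.3), the second has $L_2$ norm at most $C(K-1)n^{1/2}$ for large $n$. ∎

**Example 4.1: a repairable system.** After each failure, the exposure is reset to 1 or 9 with equal probability. Condition (3.1) holds, and $\pi=(0.9,0.1)$. The information bound is $25/45$, while the Aalen variance is $41/45$.

**Example 4.2: reversible chains.** Suppose $P(i,j)>0$ exactly when $P(j,i)>0$, as for a finite birth and death chain. If (3.1) fails, states joined by a path of even length have equal exposure. So the order $1/\log^*K$ holds unless the exposure strictly alternates between two values.

## 5. An estimate with both optimality properties.

Condition (3.1) is not assumed in (5.A) or (5.B).

### (5.A). Description of the estimate.

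Cut $[0,1]$ into $k=\lceil n^{1/4}\rceil$ equal intervals. In interval $j$, let $n_j$ be the number of events, $a_j$ the sum of $1/z(X_{t-})$ over those events, and $\zeta_j$ the calendar time average of $z(X_t)$. Put $v_j=n_j/\zeta_j-a_j$. Then $\hat A(1)+n^{-1}\sum v_j$ is the classical occurrence/exposure estimate.

Let $\hat Q=\sum z^{-2}-(\sum z^{-1})^2/N_1$, summing over all events. Let $G$ be the length of the longest interval without events. Let $\chi(G)$ be the point of $[0,1]$ nearest to $1-10\log(nG)/\log n$. Define

$$\tilde T=\hat A(1)+\frac{\hat\lambda}n\sum v_j,\qquad \hat\lambda=\chi(G)\min\Big\{1,\ \hat Q\Big/\sum v_j^2\Big\},$$

with $\hat\lambda=0$ if a denominator vanishes. Neither $P$ nor $\alpha_0$ enters this definition.

### (5.B). Optimality of the estimate.

Call an estimate $T$ *regular* if $n^{1/2}\{T-A(1)\}$ has the same limit law under $\alpha=\alpha_0(1+n^{-1/2}\eta)$ for every bounded $\eta$.

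**THEOREM 5.1.** *Consider the model of section 2.*

*(a) For all finite $\rho$ and $B$,*

$$\limsup_n\sup_{\alpha\in D(n,\rho,\infty)}E_\alpha\min\big\{n(\tilde T-A(1))^2,\,B\big\}\le1/\underline z.$$

*(b) The limit law of every regular estimate has $N(0,1/\bar z)$ as a convolution factor. The estimate $\tilde T$ is regular, with limit exactly $N(0,1/\bar z)$.*

By Theorem 2.1, no estimate improves on (a) as $\rho,B\to\infty$. The proof is in section 6.

### (5.C). Complements.

**Complement 5.1: unknown $K$.** Under (3.1), put $T=\sum_{r\ge1}T_{2^r}/\{r(r+1)\}$. By convexity of the variance, $T$ is unbiased and dominates $\hat A(1)$. For every $K$ simultaneously, it attains the order of the gain (3.2) up to a factor $\log^2(2+\log^*K)$.

**Complement 5.2: what is not determined.** The constants in (1.2) are not matched, and the gain is established only for quadratic loss. We do not know its order when (3.1) fails.

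## 6. Proofs.

**Proof of Proposition 2.1.** Put $s=Q+k$. It suffices to construct $s$ integers and treat index sets of size exactly $k$, since smaller subsets of the first $Q$ indices can be padded with the last indices.

Consider a finite game. The first player chooses an $s$-subset $y$ of $\{1,\dots,L\}$. The second chooses $I,I'$ and a family $\mathcal E$ of $k$-subsets, and receives $I\{y_I\in\mathcal E\}-I\{y_{I'}\in\mathcal E\}$.

A mixed strategy of the second player yields a convex combination of differences $f_{II'}(y_I)-f_{II'}(y_{I'})$, where $0\le f_{II'}\le1$. Color each $k$-subset by the list of all values $\lfloor f_{II'}/\varepsilon\rfloor$. This uses at most $r=\lceil1+1/\varepsilon\rceil^{s^{2k}}$ colors. A monochromatic $y$ holds the payoff to at most $\varepsilon$. So the minimax theorem gives the required law as soon as $L$ is at least the $r$-color Ramsey number for $k$-subsets.

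The argument of Erdős and Rado (1952) bounds this number by $L_k$, where $L_1=rs+1$ and $L_i=1+L_{i-1}\,r^{L_{i-1}^{\,i-1}}$. Each of these steps increases $\log^*$ by at most an absolute constant, and $\log^*L_1\le C+\log^*(Q/\varepsilon)$. ∎

**Proof of Proposition 2.2.** For $w=(x_0,\dots,x_k)$, let $f_w$ be the density of a sum of independent exponentials with rates $z(x_i)$. Its mean and variance are $a=\sum1/z(x_i)$ and $v=\sum1/z(x_i)^2$. The joint density of $(\Theta,w)$ is

$$\varphi_h(u)f_w(u)\,\frac{\pi(x_0)}{z(x_k)}\prod_{i=1}^kP(x_{i-1},x_i). \tag{6.1}$$

We have $a-\Theta=M(\Theta)+1/z(X^\circ(\Theta))$. By (2.2), $E[M(u)/z(X^\circ(u))]$ is bounded in $u$. Hence $E(\Theta-a)^2=h/\underline z+O(1)$. It remains to show that $b(w)=E(\Theta-a\mid w)$ satisfies $Eb^2\le C$.

Let $k_1$ be a large constant and $k_0=\lceil3h\max z\rceil$. Poisson tail bounds show that words with $k\notin[k_1,k_0]$ contribute $O(1)$.

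For the other words, write $\mathcal I$ for Fisher information about location. Stam's (1959) inequality states that $1/\mathcal I$ is superadditive under convolution. A gamma law of shape $m>2$ and rate $z$ has $1/\mathcal I=(m-2)/z^2$. Grouping the exponentials by state therefore gives $1/\mathcal I(f_w)\ge v-C$. So the function $r_w(u)=f_w'(u)/f_w(u)+(u-a)/v$ satisfies

$$\int r_w^2f_w=\mathcal I(f_w)-1/v\le C/v^2.$$

Integration by parts in (6.1) gives

$$b(w)=v\,E\big[r_w(\Theta)+(\varphi_h'/\varphi_h)(\Theta)\ \big|\ w\big].$$

Since $v\le Ch$ and $\mathcal I(\varphi_h)\le C/h^2$, the second term contributes $O(1)$ to $Eb^2$. For the first term, use Jensen's inequality and $\varphi_h\le C/h$ in (6.1). The weights $\pi(x_0)\prod P$ sum to 1 for each $k$, so its contribution is at most $Ck_0/h\le C$. ∎

**Proof of Proposition 3.1.** Let $D_1,D_2$ be the operational distances from $t$ to the ends of its step. Fix a word for the step, and a position in it whose state has rate $z_*$. Consider the joint density that this word occurs, that this position covers $t$, and that the step ends at the given time in the given state. It equals

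$$\Pr(\nu=\text{length of the word})\ \Big(\prod P\Big)\ z_*^{-1}\,f_{\rm left}(D_1)\,f_{\rm right}(D_2).$$

Here $f_{\rm left}$ and $f_{\rm right}$ are densities of sums of exponentials, and the covering state is counted in both. This follows from $z_*e^{-z_*(s+s')}=z_*^{-1}(z_*e^{-z_*s})(z_*e^{-z_*s'})$.

Replacing pattern 1 by pattern 2 is a bijection between such words with a distinguished position. It preserves the length. It also preserves $f_{\rm left}$ and $f_{\rm right}$, because it only permutes the summands of each. It multiplies $\prod P$ by $p_x/p_y$ and changes $z_*$ from $z(x)$ to $z(y)$.

The two paired terms therefore cancel in $E[\xi(t)\mid\mathcal G]$. Their values of $a$ differ by $d$, which gives the second identity. The third follows because the two patterns are disjoint. ∎

**Proof of Proposition 3.2.** Suppose no mark is free. A mark that triggers rule 1 is free, so the construction reaches level $J$.

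Fix a level. For $2\le i\le6$, the midpoint in (3.3) misses $[x_i,x_{i+1}]$. Thus either

$$\Delta_{i+1}>\Delta_i+\Delta_{i-1}\quad(i\text{ is rising})\qquad\text{or}\qquad\Delta_{i-1}>\Delta_i+\Delta_{i+1}\quad(i\text{ is falling}).$$

These inequalities show that a rising index cannot be followed by a falling one.

Suppose next that $i$ is falling and $i+1$ is rising. If $\Delta_{i-1}\le\Delta_{i+2}$, then $2x_i-x_{i-1}\in(x_{i+2},x_{i+3})$. Otherwise $2x_{i+2}-x_{i+3}\in(x_{i-1},x_i)$. Either case produces a free mark. Hence all five indices are of one kind.

By symmetry, suppose they are rising. Then $\Delta_7>\Delta_1$, so $\psi_{j+1}=\log(\psi_j-x_1)$. We have $\Delta_3>\Delta_1+\Delta_2$, and $\Delta_1+\dots+\Delta_4<2\Delta_3+\Delta_4<\frac32\Delta_5$. Therefore

$$\frac{x_4-x_1}{x_3-x_1}>2,\qquad\frac{x_6-x_1}{x_5-x_1}>\frac53.$$

Put $r_j=(x_8-x_1)/\min(\Delta_1,\Delta_7)$. At the next level both end spacings exceed $1/2$, and the total span is $\log\{(x_6-x_1)/(x_3-x_1)\}\le\log r_j$. Thus

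$$r_{j+1}\le2\log r_j.$$

This iteration falls below 2 within $C\log^*r_0$ steps. But $r_j\ge2$ by definition, a contradiction. ∎

**Proof of Proposition 3.3.** Choose $q$ so large that two conditions hold. Any two states are joined by a possible word of fewer than $q$ letters with pattern 1 in its interior. Also, $P^m(i,j)>0$ for every $m\ge q$ in the residue class permitted by the period of $P$.

Let $i,j$ be the initial and final states, and $D_1,D_2$ the operational distances from $t$ to the two ends. We compare the joint densities of the two events with the final time and state. A path with $m$ events, divided into three steps of at least $q$ events each, carries a weight proportional to $2^{-m}$.

Let $N^\circ(D)$ count the events in operational time $D$, and put $\Lambda=\operatorname{diag}(z)(P/2-I)$. By the Perron–Frobenius theorem, $e^{s\Lambda}\mathbf 1\asymp e^{-\gamma s}\mathbf 1$ for some $\gamma>0$. Hence, from every initial state and for all $D>0$,

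$$E\big[N^\circ(D)2^{-N^\circ(D)}\big]=\int_0^De^{s\Lambda}\operatorname{diag}(z)\frac P2\,e^{(D-s)\Lambda}\mathbf 1\,ds\ \asymp\ De^{-\gamma D}. \tag{6.2}$$

If $t$ is in the middle step, there are $k\ge q$ events to its left and $k'\ge q$ events to its right, not counting the ends. The inner anchors can be placed in at most $kk'$ ways. So this event has density at most $CF(D_1)F(D_2)$, where $F(D)=D^q$ for $D<1$ and $F(D)=De^{-\gamma D}$ for $D\ge1$.

*Case 1: $D_1,D_2\ge1$.* Reserve a quarter unit of time at both ends of each of the two intervals. In each reserved piece prescribe a word of bounded length with at least $q$ events, arranging pattern 1 at $t$ and the final state $j$. This costs a constant factor. In each of the two remaining pieces let the path be arbitrary, and make one of its events an anchor. By (6.2), the resulting density is at least $cF(D_1)F(D_2)$.

*Case 2: $D_1<1\le D_2$, or the reverse.* On the short side prescribe a word with fewer than $q$ events that supplies its half of the pattern. This contributes at least $cD_1^q$. On the long side proceed as in Case 1, prescribing $q$ more events and an additional anchor in the reserved piece next to $t$. The density is again at least $cF(D_1)F(D_2)$.

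*Case 3: $D_1\le D_2<1$, or the reverse.* Let $m$ be the least integer $\ge3q$ with $P^m(i,j)>0$. The middle step event requires $k\ge q$ and $k+k'\ge m-1$. Summing the bounds $C^{k+k'}D_1^kD_2^{k'}/(k!\,k'!)$ shows that its density is at most $CD_1^qD_2^{m-1-q}$.

On the other hand, some path from $i$ to $j$ has exactly $m$ events and has pattern 1 among its first $q$ letters. Place anchors at events $q$ and $2q$. For some $k_*\le q$, this gives density at least

$$cD_1^{k_*}D_2^{m-1-k_*}\ \ge\ cD_1^qD_2^{m-1-q}.$$

In the reverse case, put the pattern in the last step. ∎

**Proof of Theorem 5.1.** Take any sequence $\alpha\in D(n,\rho,\infty)$. Constants may now depend on $\alpha_0$ and $\rho$. The $k$ intervals have operational lengths $U_j\asymp n/k$, and $\hat Q=\kappa U+o_P(n)$.

Let $g$ be the greatest calendar length of an interval with operational length at most $\log^2n$. Poisson tail bounds give $cg/\log^2n\le G\le g$ with probability tending to 1. Hence $\chi(G)-\chi(g)\to0$ in probability. If $ng>n^{1/9}$, then $\tilde T=\hat A(1)$ with probability tending to 1, and (a) follows from (2.1). So assume $ng\le n^{1/9}$.

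Define the centred variables

$$v_j^0=n_j/\bar z-a_j-U_j(\zeta_j/\bar z-1),\qquad S=\sum v_j^0,\qquad s^2=ES^2.$$

A unit of operational time lasts at most $g$ in calendar time. So (2.3) gives

$$\|\zeta_j-\bar z\|_4\le C(kg)^{1/2},\qquad\|v_j^0\|_4+\|n_j-U_j\zeta_j\|_4\le C(n/k)^{1/2}(ng)^{1/2}.$$

Since $v_j-v_j^0=-(\zeta_j-\bar z)(n_j-U_j\zeta_j)/(\zeta_j\bar z)$, we have $\|v_j-v_j^0\|_2\le Cng$.

By exponential mixing, the covariances between different $v_j^0$ total $O(k(ng)^2)=o(n)$. Likewise, the variance of $\sum(v_j^0)^2$ is $O(n^2(ng)^2/k)=o(n^2)$. Therefore

$$\sum v_j=S+o_P(n^{1/2}),\qquad\Big(\sum v_j^2\Big)^{1/2}=s+o_P(n^{1/2}).$$

Put $\lambda=\chi(g)\min\{1,\kappa U/s^2\}$. Then

$$n\{\tilde T-A(1)\}=M(U)+\lambda S+o_P(n^{1/2}). \tag{6.3}$$

Indeed, along subsequences where $s^2/n$ is bounded, $\hat\lambda-\lambda\to0$ in probability. Along those where $s^2/n\to\infty$, both correction terms are $o_P(n^{1/2})$.

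Now apply (2.2) to $S$. The mean of $n_j/\bar z-a_j$ is zero for every $\epsilon$, because the stationary law of $P$ does not change. The derivative of $E^\epsilon\zeta_j/\bar z$ at 0 is $\kappa$. Thus

$$E[M(U)S]=-\kappa U+O(s). \tag{6.4}$$

Since $\lambda s^2\le\kappa U$ and $\lambda s\le(\kappa U)^{1/2}$,

$$E\{M(U)+\lambda S\}^2\le U/\underline z-\lambda\kappa U+O(n^{1/2}).$$

With (6.3), this proves (a).

For (b), first take $\alpha=\alpha_0$. Then $g\asymp n^{-1}\log^2n$, so $\chi(g)\to1$. On interval $j$, the ratio $kU_j/(n\alpha_0(t))$ tends to 1, uniformly in $j$ and $t$. By (2.3),

$$M(U)+S=\frac1{\bar z}\Big(N_1-\int_0^Uz\,du\Big)+o_{L_2}(n^{1/2}). \tag{6.5}$$

The leading term has variance $n/\bar z$. Comparing this with (2.1) and (6.4) gives $s^2=\kappa n+o(n)$. Hence $\lambda\to1$.

The log likelihood ratio of $\alpha_0(1+n^{-1/2}\eta)$ to $\alpha_0$ is

$$n^{-1/2}\int\eta\,(dN-\alpha_0Z\,dt)-\frac{\bar z}2\int\eta^2\alpha_0\,dt+o_P(1).$$

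By (6.3), (6.5), the martingale central limit theorem and Le Cam's third lemma, $\tilde T$ is regular with limit $N(0,1/\bar z)$. Hájek's convolution theorem (van der Vaart, 1998, Ch. 8), applied to the submodel of constant $\eta$, gives the remaining assertion. ∎
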